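# Randomly Initialized One-Layer Neural Networks Peel Data at the Optimal Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosal, Mahankali and Sun proved that a wide random ReLU layer makes two $\delta$-separated sets linearly separable. Their proof orders the neurons so that each removes points of only one class. We call this *peeling* and determine how many neurons it takes. For finite data and a random layer, peeling is almost surely equivalent to linear separability under every rectifying activation.

In a ball of radius $R$ in $\mathbb R^d$, the answer is $(\Theta(R/\delta))^{d+1}$, with absolute constants. That many random neurons peel all $\delta$-separated pairs at once, with no logarithmic loss. Some pair needs that many even when the neurons are chosen freely. In the plane, the least number of cuts that remove a disc in pieces of diameter less than $\delta$ is $(9\pi/2+o(1))(R/\delta)^3$.

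We also find the dimension-free widths for Gaussian layers. They are $\exp(\Theta(w^2R^2/\delta^4))$ for sets of Gaussian width $w$, and $N(R/\delta)^2$, up to logarithms, for $N$ points.

## 1. Introduction

A hidden layer with random, untrained weights often turns a nonlinear classification problem into a linear one. Dirksen, Genzel, Jacques and Stollenwerk [9] proved that two random ReLU layers do this for any two bounded classes at positive distance. Ghosal, Mahankali and Sun [10] showed that one layer is enough.

The proof in [10] has an unusual feature. It sorts the data by decreasing norm. For each point, it finds a neuron that fires there and is silent on all later points of the other class. The neurons thus remove the data from the outside in, one class at a time. Separability then follows from *which* neurons fire, whatever values they output. We ask what this mechanism costs.

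**Question 1.1.** Let $X^+,X^-$ be $\delta$-separated subsets of a ball of radius $R$ in $\mathbb R^d$. How many halfspaces are needed to remove the data so that each one takes points of a single class from what remains? How many more are needed if the halfspaces are random?

The data can be covered by about $(R/\delta)^d$ sets of diameter less than $\delta$, while [10] uses about $(R/\delta)^{2d}$ random neurons. We show that the correct exponent is $d+1$. In fixed dimension, randomness costs only a constant factor in the worst case.

### 1.1. Setup and Notations

Throughout, $d\ge2$, $0<\delta\le R$ and $\eta\in(0,1)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

We write $\mathbb B(z,r)$ for a closed Euclidean ball, $\mathbb B=\mathbb B(0,1)$, and $\nu$ for the uniform probability measure on $\mathbb S^{d-1}$. A bounded set $K$ has support function $h_K(u)=\sup_{x\in K}u\cdot x$. Its Gaussian width is $w(K)=\mathbb E\,h_K(g)$, where $g\sim \mathrm N(0,I_d)$.

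A *$\delta$-separated pair* consists of nonempty compact sets $X^+,X^-\subset R\mathbb B$ at distance at least $\delta$. We put $X=X^+\cup X^-$.

A layer of width $n$ has weights $W_j\in\mathbb R^d$, biases $b_j$, and halfspaces $\{x:W_j\cdot x+b_j>0\}$ for $1\le j\le n$. In a random layer all weights and biases are independent, and $b_j\sim\mathrm{Unif}[-\lambda,\lambda]$. The layer is *spherical* if $W_j\sim\nu$ and *Gaussian* if $W_j\sim \mathrm N(0,I_d)$. These are the two models of [10].

**Definition 1.2.** A list of open halfspaces $H_1,\dots,H_m$ cuts a set $S$ into the *pieces*
$$P_i=(S\cap H_i)\setminus\bigcup_{j<i}H_j\quad(i\le m),\qquad P_{m+1}=S\setminus\bigcup_{j\le m}H_j .$$
The list *peels* $(X^+,X^-)$ if no piece of $X$ meets both classes. It *$\delta$-slices* $S$ if every piece of $S$ has diameter less than $\delta$. A layer peels or slices if some list of its halfspaces does.

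A list that $\delta$-slices $S$ peels every $\delta$-separated pair in $S$.

A *rectifier* is a continuous function $\psi$ that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. ReLU is an example. Write $\Phi_\psi(x)=(\psi(W_j\cdot x+b_j))_{j\le n}$.

**Proposition 1.3.** Fix a layer and a $\delta$-separated pair.

(i) If the layer peels the pair, then for every rectifier $\psi$ the sets $\Phi_\psi(X^+)$ and $\Phi_\psi(X^-)$ are linearly separable with positive margin.

(ii) The converse holds if $X$ is finite and the numbers $W_j\cdot x+b_j$, for $j\le n$ and $x\in X$, are distinct. For a random layer they are distinct almost surely.

### 1.2. Main Results

Our first theorem answers Question 1.1.

**Theorem 1.4.**

(i) Take a spherical layer with $\lambda\ge R$ and set $\Lambda=\lambda$, or a Gaussian layer with $\lambda\ge3R\sqrt d$ and set $\Lambda=\lambda/\sqrt d$. Suppose that
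$$n\ge\frac{\Lambda}{R}\left[\Big(\frac{CR}{\delta}\Big)^{d+1}+C\,2^d\Big(\frac R\delta\Big)^2\log\frac1\eta\right].$$
Then the layer $\delta$-slices $R\mathbb B$ with probability at least $1-\eta$. On this event it makes every $\delta$-separated pair linearly separable, for every rectifier.

(ii) If $\delta\le R/16$, there is a finite $\delta$-separated pair for which every peeling list has length at least $2^{-9}\,(R/(8\delta))^{d+1}$.

For comparison, the spherical bound in [10, Theorem 1.3] is
$$8(d-1)\frac{\lambda}{R}\Big(\frac{8R^2}{\delta^2}\Big)^{d}\log\frac N\eta$$
for a single pair with $N$ points. Part (i) lowers the exponent from $2d$ to $d+1$, removes the factor $\log N$, and treats all pairs at once. By part (ii), no choice of weights improves the exponent.

In the plane we can find the exact cost of slicing.

**Theorem 1.5.** For $d=2$, the shortest list that $\delta$-slices $R\mathbb B$ has length
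$$\Big(\frac{9\pi}{2}+o(1)\Big)\Big(\frac R\delta\Big)^3\qquad\text{as }\delta/R\to0 .$$

The remaining results are dimension-free.

**Theorem 1.6.** Let $\delta\le R/2$, $w\ge R$ and $k=w^2R^2/\delta^4$. Consider a Gaussian layer.

(i) Let $X\subset R\mathbb B$ satisfy $w(X)\le w$. If $\lambda\ge CR\sqrt k$ and $n\ge(\lambda/R)e^{Ck}\log(2/\eta)$, then the layer $\delta$-slices $X$ with probability at least $1-\eta$.

(ii) In some dimension there is a $\delta$-separated pair with $w(X)\le w$ that is peeled with probability at most $2ne^{-k/1152}$, for every $n$ and $\lambda$.

The bound in [10, Theorem 1.4] is of order $(CR/\delta)^{Ck}$, if the unspecified constant there is taken to be absolute. So the factor $\log(R/\delta)$ in its exponent can be removed, but the power $\delta^{-4}$ is necessary for peeling. The pair in (ii) can be peeled by $O(R/\delta)$ chosen halfspaces, so here randomness has an exponential cost.

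For $N$ points, the bound of [10] becomes $N^{C(R/\delta)^4\log(CR/\delta)}$. The true dependence on $N$ is nearly linear.

**Theorem 1.7.** Consider a Gaussian layer.

(i) Take a $\delta$-separated pair with $|X|=N$, and let $w=w(X)$, so that $w\le R\sqrt{2\log N}$. If $\lambda\ge5(w+R)$ and
$$n\ge\frac{64\lambda w}{\delta^2}\Big(N+4\log\frac1\eta\Big),$$
then the layer peels the pair with probability at least $1-\eta$.

(ii) Let $2R/\delta\le N\le\exp(c(R/\delta)^{2/3})$. In some dimension there is a $\delta$-separated pair with at most $N$ points that is peeled with probability at most $1/2$ whenever
$$n\le \frac{c\,\lambda R\,N}{\delta^2\log^{5/2}N}.$$

All our lower bounds concern peeling. They do not rule out a narrower layer whose readout uses the numerical values of one particular activation.

### 1.3. Related Works

A peeling list is a linear decision list. Classifying by repeatedly cutting off one-class groups goes back to Mangasarian [13]. Marchand, Golea and Ruján [14] converted such lists into one-hidden-layer threshold networks. Proposition 1.3(i) is that conversion, which for ReLU is [10, Algorithm 2]. Part (ii) is in the spirit of the theory of sign patterns that force solvability of linear inequalities [11].

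Lower bounds for linear decision lists have been studied on the Boolean cube; see [8]. We know of no earlier sharp bound for separated Euclidean data, and of no bound for peeling by random halfspaces better than [10].

Later work on random layers uses other mechanisms. Liu and Yang [12] separate possibly unbounded unions of convex sets using two layers. Becchetti, Russo and Skorupinski [3] show that $O(N/\theta)$ bias-free Gaussian neurons give a feature matrix of full rank when all pairwise angles lie in $[\theta,\pi-\theta]$. Their dependence on the separation is smaller than that in Theorem 1.7. However, they need a homogeneous nonpolynomial activation and separation within each class. Like them, we prove our bound for finite sets by revealing the neurons one at a time.

Several of our tools come from elsewhere.

- Lemma 3.1 uses the contact-set idea behind the Alexandrov–Bakelman–Pucci estimate [7].
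- Lemma 3.2 is Bronshtein's entropy theorem [6]. We include a proof to control the dependence on $d$.
- Lemma 3.3 is a variant of an inequality of Belloni, Fang and Shen [4], with a different proof.

The cubic law in the plane is reminiscent of the overhang problem [15]. Conway's fried potato problem [5] also concerns successive cuts, but it measures inradius and allows any part to be cut again.

### 1.4. Proof Strategy

**Step 1: Charging Each Cut to the Mean Width.** Removing a piece of diameter $O(\delta)$ and thickness $a$ lowers the mean width of the remainder by at least order $a^d/\delta^{d-1}$. We build a pair that forces such pieces to have total thickness of order $R^d/\delta^{d-1}$. Hölder's inequality then gives the exponent $d+1$. In the plane, a sharp version of this argument that also counts corners gives $9\pi/2$.

**Step 2: Finding Many Admissible Cuts.** The construction in [10] removes the point farthest from the origin. We consider the farthest points from *all* centres. This shows that every convex remainder has a small cap of height about $\delta^2/R$ in a $2^{-d}$ fraction of directions.

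**Step 3: Passing to a Random Layer.** We do not prescribe an order in advance. Instead we show that greedy cutting cannot get stuck. In fixed dimension there are $\exp(O((R/\delta)^{d-1}))$ convex sets at resolution $\delta^2/R$. A union bound over them gives the optimal width.

**Step 4: Removing the Dimension.** For Theorem 1.6, we show that useful neurons need a component of size $\sqrt k$ in a suitable direction, and that this suffices. Theorem 1.7 rests on the gap between the maxima of a Gaussian functional over the two classes.

By scaling the data and the biases, we assume $R=1$ in all proofs.

## 2. A Deterministic Layer Needs $(R/\delta)^{d+1}$ Neurons to Peel

### 2.1. Some Preliminary Lemmas

We use three classical facts.

**Lemma 2.1.**

1. ([1, Lemma 2.3]) For $u\in\mathbb S^{d-1}$ and $0\le r\le2$, we have $\nu\{v:\|v-u\|\le r\}\ge\frac12(r/2)^{d-1}$.
2. (Bang [2]) If finitely many closed slabs cover a ball of radius $r$, their widths sum to at least $2r$.
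3. (Sudakov, see [16]) An $r$-separated subset of $X$ has at most $\exp(Cw(X)^2/r^2)$ points.

*Proof of Proposition 1.3.* (i) Let $\sigma=\pm1$ on $X^\pm$, and let $Y_i=X\setminus(H_1\cup\dots\cup H_i)$, a compact set. By downward induction we construct affine functions $f_i$ of $\Phi_\psi$ with $\sigma f_i>0$ on $Y_i$. For $f_m$, take a constant.

Given $f_i$, the set $\{x\in Y_{i-1}:\sigma f_i\le0\}$ is a compact subset of $P_i$. The output of the neuron belonging to $H_i$ has a positive lower bound on this set and vanishes on $Y_i$. To obtain $f_{i-1}$, add a large multiple of this output, with the sign of the class of $P_i$. Finally, $\sigma f_0$ has a positive minimum on $X$.

(ii) Suppose the layer does not peel the pair. Remove nonempty one-class pieces for as long as possible. The remainder $Y=Y^+\cup Y^-$ contains both classes. Each halfspace $H_j$ of the layer meets both $Y^+$ and $Y^-$, or neither. Set
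$$\psi(W_j\cdot x+b_j)=\frac{|Y^\pm|}{|Y^\pm\cap H_j|}\qquad\text{for }x\in Y^\pm\cap H_j .$$
These are positive values at finitely many distinct positive arguments, so they extend to a rectifier. The averages of $\Phi_\psi$ over $Y^+$ and $Y^-$ coincide, which rules out linear separation. ∎

For a nonempty set $K\subset\mathbb B$, let $\omega(K)=\int h_K\,d\nu$, which is half the mean width. It is monotone in $K$ and lies in $[0,1]$.

**Lemma 2.2.** Let $K\subset\mathbb B$ be convex, let $u\in\mathbb S^{d-1}$, and let $\{u\cdot x>t\}\subset H\subset\{u\cdot x\ge t\}$. Suppose that $P=K\cap H$ and $K'=K\setminus H$ are nonempty and that $\operatorname{diam}P\le D$. With $a=h_K(u)-t$, we have
$$\omega(K)-\omega(K')\ge D\Big(\frac a{4D}\Big)^d .$$

*Proof.* We may assume $a>0$. Choose $x\in\overline K$ with $u\cdot x=h_K(u)$. For $y\in K'$, let $z$ be the point of the segment $[x,y]$ with $u\cdot z=t$. Both $x$ and $z$ lie in $\overline P$, so $a\le\|x-z\|\le D$.

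If $\|v-u\|\le a/(2D)$, then $v\cdot(x-z)\ge a/2$, and hence $v\cdot(x-y)\ge a/2$. Thus $h_K(v)-h_{K'}(v)\ge a/2$ for all such $v$. By Lemma 2.1(1), these directions have measure at least $\frac12(a/(4D))^{d-1}$. ∎

### 2.2. Constructing a Pair That Is Hard to Peel

*Proof of Theorem 1.4(ii).*

**Step 1: The Pair.** Let $Z$ be a maximal $4\delta$-separated subset of $\frac12\mathbb B$. Comparing volumes gives $N:=|Z|\ge(8\delta)^{-d}\ge4$. Put
$$X^-=\bigcup_{z\in Z}\mathbb B(z,\delta),\qquad X^+=\bigcup_{z\in Z}\partial\mathbb B(z,2\delta).$$
This is a $\delta$-separated pair in $\mathbb B$. We call the balls $\mathbb B(z,\delta)$ *cores*.

A convex set that meets the core at $z$ and avoids $X^+$ lies in the interior of $\mathbb B(z,2\delta)$. It therefore has diameter at most $4\delta$ and meets no other core.

**Step 2: Counting Cuts.** For use in Step 3, we allow each $H_i$ to be any convex set with convex complement. By the separation theorem, such a set is empty, is $\mathbb R^d$, or lies between an open halfspace and its closure.

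Let $H_1,\dots,H_m$ peel the pair, and consider the pieces of the whole ball $\mathbb B$. They are convex, as are the successive remainders. Let $I$ index the pieces that meet a core, excluding the last nonempty piece. Lemma 2.2 applies to each $i\in I$ with $D=4\delta$. Write $a_i$ for the corresponding thickness. The total decrease of $\omega$ is at most $1$, so
$$\sum_{i\in I}\Big(\frac{a_i}{16\delta}\Big)^d\le\frac1{4\delta}.$$

At least $N-1$ cores are covered by the pieces indexed by $I$. Each such piece meets one core and lies in a slab of width $a_i$. Lemma 2.1(2) gives
$$\sum_{i\in I}a_i\ge2\delta(N-1)\ge\delta N.$$
By Hölder's inequality, $(N/16)^d\le m^{d-1}/(4\delta)$. Therefore
$$m^{d-1}\ge2^{-4d-1}(8\delta)^{-(d^2-1)} .$$
Since $(4d+1)/(d-1)\le9$, we get $m\ge2^{-9}(8\delta)^{-(d+1)}$.

**Step 3: Passing to a Finite Pair.** Fix an integer $m$ below this bound. Suppose that every finite subset of $X$ can be peeled by $m$ halfspaces.

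The indicator functions of these lists form a net, indexed by the finite subsets, in the compact space $(\{0,1\}^{\mathbb R^d})^m$. Take a convergent subnet. Along it, the membership of any finitely many points is eventually constant. So the limit consists of convex sets with convex complements, and it puts no two points of opposite classes in the same piece. This contradicts Step 2. ∎

### 2.3. Finding the Exact Constant in the Plane

**Lemma 2.3.** Let a convex polygon of area $a$ be bounded by a chord of length $\ell$ and a path of $q\ge2$ segments with total length $L=\ell+p$. Then
$$a^2\le\frac16\Big(1-\frac1{q^2}\Big)L^3p\le\frac4{27}\cdot\frac{q+9}{12}\,L^3p .$$

*Proof.* Parametrize the path by arclength as $(x(s),y(s))$, running from $(0,0)$ to $(\ell,0)$ with $y\ge0$. Then
$$a=\int_0^Lyx'\,ds\le\int_0^Ly\,ds=\int_0^L\Big(\frac L2-s\Big)y'\,ds .$$
The function $y'$ is constant on each segment, so we may replace $L/2-s$ by its average on each segment. If the segments have lengths $L_j$, the averaged function has squared $L^2$ norm
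$$\frac{L^3-\sum_jL_j^3}{12}\le\frac{L^3(1-q^{-2})}{12}.$$
Also $\int y'^2=\int(1-x'^2)\le2\int(1-x')=2p$. The Cauchy–Schwarz inequality gives the first claim.

The second claim says that $\frac98(1-q^{-2})\le(q+9)/12$. The left side is concave in $q$, and the right side is its tangent line at $q=3$. ∎

*Proof of Theorem 1.5.*

**Step 1: The Lower Bound.** Suppose $m$ cuts $\delta$-slice the disc. Discard the cuts that remove nothing. If some cut leaves zero area, stop just before it. The remainders $K_0\supset K_1\supset\cdots$ are then convex bodies, and the last has area at most $\delta^2$. Let $a_i\le\delta^2$ and $p_i$ be the decreases in area and perimeter at cut $i$.

Call a cut *good* if the closure of its piece avoids the unit circle and $p_i\le\delta^{3/2}$. Pieces that touch the circle have total area at most $2\pi\delta$. At most $2\pi\delta^{-3/2}$ cuts have $p_i>\delta^{3/2}$. So the cuts that are not good remove total area $O(\sqrt\delta)$.

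A good piece is a polygon as in Lemma 2.3, with $q_i$ segments and $L\le\delta+\delta^{3/2}$. It removes $q_i-1$ corners of $K_{i-1}$. The disc has no corners, and each cut creates at most two. Hence $\sum_{\rm good}(q_i-1)\le2m$, and
$$m\ge\sum_{\rm good}\frac{q_i+9}{12}\ge\frac{27}{4(\delta+\delta^{3/2})^3}\sum_{\rm good}\frac{a_i^2}{p_i}.\tag{2.1}$$

Let $r_i=\operatorname{per}(K_i)/(2\pi)\le1$. We use the inequality $a_i^2/p_i\ge2r_ia_i-r_i^2p_i$. The isoperimetric inequality gives $r_i\ge\sqrt{\operatorname{area}(K_i)/\pi}$. Comparing with Riemann sums,
$$\sum_{\rm good}r_ia_i\ge\int_0^\pi\sqrt{A/\pi}\,dA-o(1)=\frac{2\pi}3-o(1),$$
$$\sum_ir_i^2p_i\le\int_0^{2\pi}\Big(\frac s{2\pi}\Big)^2ds=\frac{2\pi}3 .$$
So the last sum in (2.1) is at least $2\pi/3-o(1)$. This gives $m\ge(9\pi/2-o(1))\delta^{-3}$.

**Step 2: The Construction.** Fix $\varepsilon\in(0,1)$ and an integer $J\ge1$. We work in stages $\rho=1,\,1-1/J,\dots,1/J$. At the start of stage $\rho$, the remainder lies in $\rho\mathbb B$. Set
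$$v=\Big\lceil\frac{3\pi\rho}{2\delta}\Big\rceil,\qquad\theta=\frac\pi v,\qquad\Delta=\frac{(1-\varepsilon)\delta^2}{9\rho}.$$
Let $Q_j$ be the regular $v$-gon centred at $0$ with inradius $\rho-j\Delta$, rotated by $j\theta$. The remainder initially lies in $Q_0$. Once it lies in $Q_j$, cut along the $v$ sides of $Q_{j+1}$.

Each resulting piece lies in an isosceles triangle whose apex is a vertex of $Q_j$. For small $\delta$ this triangle is obtuse, so its diameter is its base. The base has length at most
$$\frac{2\Delta}{\sin\theta}+2\rho\tan\frac\theta2=(1+o(1))\Big(\frac{(1-\varepsilon)\delta}3+\frac{2\delta}3\Big)<\delta .$$

End the stage when $Q_j\subset(\rho-1/J)\mathbb B$. In the last stage, stop instead when the inradius first falls below $\delta/4$; the remainder then has diameter less than $\delta$. A stage has $(1+o(1))/(J\Delta)$ rounds of $v$ cuts. So the total number of cuts is
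$$(1+o(1))\,\frac{27\pi}{2(1-\varepsilon)\delta^3}\cdot\frac1J\sum_{i=1}^J\Big(\frac iJ\Big)^2 .$$
Let $\delta\to0$, then $J\to\infty$ and $\varepsilon\to0$. ∎

## 3. Passing to Random Initialization

### 3.1. Slicing the Ball: Proof of Theorem 1.4(i)

For a nonempty compact set $K\subset\mathbb B$, define the closed set
$$U(K)=\{u\in\mathbb S^{d-1}:K\subset\mathbb B(x-2u,2)\text{ for some }x\in K\}.$$
For such $u$ and $x$, expanding $\|y-x+2u\|^2\le4$ shows that $h_K(u)=u\cdot x$ and
$$\|y-x\|^2\le4\,\big(h_K(u)-u\cdot y\big)\qquad\text{for all }y\in K.\tag{3.1}$$

**Lemma 3.1.** We have $\nu(U(K))\ge2^{-d}$.

*Proof.* Consider all pairs $(p,x)$ such that $p\in\mathbb B$ and $x$ is a farthest point of $K$ from $p$. The vectors $v=x-p$ form a compact set $V\subset2\mathbb B$.

For two such pairs, add the inequalities $\|x-p\|^2\ge\|x'-p\|^2$ and $\|x'-p'\|^2\ge\|x-p'\|^2$. This gives $(x-x')\cdot(p'-p)\ge0$, so
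$$(v-v')\cdot(p'-p)\ge\|p-p'\|^2 .$$
Thus $v\mapsto p$ is a well-defined $1$-Lipschitz map from $V$ onto $\mathbb B$. It follows that $\operatorname{vol}V\ge\operatorname{vol}\mathbb B$.

If $v\ne0$ and $u=v/\|v\|$, then $K\subset\mathbb B(x-v,\|v\|)\subset\mathbb B(x-2u,2)$. So $u\in U(K)$, and therefore $\operatorname{vol}V\le2^d\,\nu(U(K))\operatorname{vol}\mathbb B$. ∎

**Lemma 3.2.** Let $0<\varepsilon\le1$. The nonempty compact convex subsets of $\mathbb B$ can be divided into at most $\exp\big((C/\sqrt\varepsilon)^{d-1}\big)$ groups so that $|h_K-h_L|\le\varepsilon$ on $\mathbb S^{d-1}$ whenever $K$ and $L$ are in the same group.

*Proof.* Put $s=\sqrt\varepsilon/2$ and $f_K=\frac12\operatorname{dist}(\cdot,K)^2$. The gradient of $f_K$ is the identity minus the nearest-point projection onto $K$, and it is $1$-Lipschitz.

Let $S$ be a maximal $s$-separated subset of $2\mathbb S^{d-1}$. Comparing volumes in a shell gives $|S|\le2d(5/s)^{d-1}$. Join points of $S$ at distance at most $2s$. This graph is connected because the sphere is; fix a rooted spanning tree. Also fix a maximal $s$-separated set $Z\subset\mathbb R^d$.

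Encode $K$ by recording two items for each $p\in S$: a point $z_p\in Z$ within $s$ of $\nabla f_K(p)$, and the integer $\lfloor f_K(p)/s^2\rfloor$. There are at most $(9/s)^{d+2}$ possible records at the root. If $q$ is a child of $p$, then
$$\|z_q-z_p\|\le4s,\qquad|f_K(q)-f_K(p)-z_p\cdot(q-p)|\le4s^2 .$$
So the record at $p$ leaves at most $10\cdot9^d$ possibilities at $q$. The number of codes is therefore at most $\exp((C/s)^{d-1})$.

Suppose $K$ and $L$ have the same code. Taylor expansion from the nearest point of $S$ gives $|f_K-f_L|\le4s^2=\varepsilon$ on $2\mathbb S^{d-1}$. Both distance functions are at least $1$ on this sphere, so they also differ by at most $\varepsilon$ there.

Given a unit vector $u$, let $x\in K$ maximize $u\cdot x$. Choose $r>0$ with $q=x+ru\in2\mathbb S^{d-1}$. Then $\operatorname{dist}(q,K)\le r$, while
$$\operatorname{dist}(q,L)\ge u\cdot q-h_L(u)=r+h_K(u)-h_L(u).$$
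Thus $h_K(u)-h_L(u)\le\varepsilon$, and the reverse inequality follows by symmetry. ∎

*Proof of Theorem 1.4(i).*

**Step 1: The Law of One Halfspace.** Write a random halfspace as $\{u\cdot x>t\}$ with $\|u\|=1$. We claim that on $\mathbb S^{d-1}\times[-1,1]$ the law of $(u,t)$ has density at least $1/(5\Lambda)$ with respect to $\nu\otimes dt$.

In the spherical case the density is $1/(2\lambda)$. In the Gaussian case, condition on $\rho=\|W_j\|$, which is independent of $u$. The density is at least
$$\frac{\mathbb E[\rho\,\mathbf 1\{\rho\le3\sqrt d\}]}{2\lambda}\ge\frac{\sqrt{2d/\pi}-\sqrt d/3}{2\lambda}\ge\frac1{5\Lambda}.$$
Here we used $\rho\ge\|W_j\|_1/\sqrt d$ and $\mathbb E\rho^2=d$.

**Step 2: Cuts That Work for a Whole Group.** Apply Lemma 3.2 with $\varepsilon=\delta^2/64$. From each group that contains a set of diameter at least $\delta$, choose such a set $L$. Define
$$T(L)=\{(u,t):u\in U(L),\ h_L(u)-2\varepsilon<t<h_L(u)-\varepsilon\}.$$

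Let $(u,t)\in T(L)$, and let $K$ be in the group of $L$. The cap $K\cap\{u\cdot y>t\}$ is nonempty because $h_K(u)>t$. Since $K\subset L+\varepsilon\mathbb B$, each point of this cap is within $\varepsilon$ of some $y\in L$ with $u\cdot y>h_L(u)-3\varepsilon$. By (3.1), the cap has diameter at most
$$2\varepsilon+4\sqrt{3\varepsilon}=\frac{\delta^2}{32}+\frac{\sqrt3}2\,\delta<\delta .$$

In particular the cap of $L$ is not all of $L$, so $t\in[-1,1]$. By Step 1 and Lemma 3.1, each neuron falls in $T(L)$ with probability at least $2^{-d}\delta^2/(320\Lambda)$.

**Step 3: Greedy Cutting Does Not Get Stuck.** The probability that some $T(L)$ contains no neuron is at most
$$\exp\Big(\Big(\frac C\delta\Big)^{d-1}-\frac{n\,2^{-d}\delta^2}{320\Lambda}\Big)\le\eta .$$
Outside this event, every compact convex $K\subset\mathbb B$ of diameter at least $\delta$ has a nonempty cap of diameter less than $\delta$ cut off by some neuron.

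Start from $\mathbb B$ and remove such caps repeatedly. The remainder stays compact and convex, and a halfspace that has been used never meets it again. So the process ends after at most $n$ cuts, with a remainder of diameter less than $\delta$. Proposition 1.3(i) gives the last assertion of the theorem. ∎

### 3.2. Sets of Bounded Gaussian Width: Proof of Theorem 1.6

**Proof of Part (i).** Put $\tau=\delta^2/64$. Let $Z$ be a maximal $\sqrt\tau$-separated subset of $X$, and let $r$ range over $\{1,1-\tau,1-2\tau,\dots\}\cap[0,1]$. By Lemma 2.1(3), there are at most $e^{Ck}$ pairs $(z,r)$.

Say that a halfspace $H$ *serves* $(z,r)$ if the following hold for all $x\in X$:

- (a) if $x\in H$ and $\|x\|^2\le r$, then $\|x-z\|^2\le8\tau$;
- (b) if $\|x\|^2\ge r-\tau$ and $\|x-z\|^2\le\tau$, then $x\in H$.

Suppose every pair is served, and list the serving halfspaces by decreasing $r$. By (b) and induction, the remainder lies in $\{\|x\|^2\le r\}$ when level $r$ begins, and it is empty at the end. By (a), every piece has diameter at most $2\sqrt{8\tau}<\delta$.

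It remains to bound the probability that one neuron $(g,b)$ serves $(z,r)$. Let
$$s=\frac{6w}\tau=384\sqrt k,\qquad E=\Big\{v:\sup_{x\in X}|v\cdot x|\le6w\Big\}.$$
Since $\mathbb E\sup_X|g\cdot x|\le2w+1\le3w$, Markov's inequality gives $\mathbb P(g\in E)\ge\frac12$. As $E$ is symmetric,
$$\mathbb P(g\in2sz+E)=e^{-2s^2\|z\|^2}\,\mathbb E\big[\mathbf 1_E(g)\cosh(2sz\cdot g)\big]\ge\tfrac12e^{-2s^2}.$$

Suppose that $g\in2sz+E$ and that $\beta:=b/s+\|z\|^2+r$ lies in $(3\tau,7\tau)$. Then, on $X$,
$$\frac{g\cdot x+b}s=\|x\|^2-r-\|x-z\|^2+\beta+e(x),\qquad|e(x)|\le\tau .$$
This implies (a) and (b).

The condition on $\beta$ asks $b$ to lie in an interval of length $24w$ inside $[-2s,2s]$. So if $\lambda\ge2s$, a neuron serves $(z,r)$ with probability at least $e^{-2s^2}/\lambda$. The probability that some pair is not served is at most $\exp(Ck-ne^{-2s^2}/\lambda)\le\eta$. ∎

**Proof of Part (ii).** Let $m\ge2$ be the largest integer with $\sin(\pi/(2m))\ge\delta$. Then $\sin(\pi/(2m))\le2\delta$. Let $Y=Y^+\cup Y^-$ be the vertices of a regular $2m$-gon in $\mathbb R^2$, centred at $0$ with circumradius $\frac12$, and labelled alternately. If $y',y''$ are the neighbours of a vertex $y$, then
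$$\|2y-y'-y''\|=2\sin^2\frac{\pi}{2m}\le8\delta^2.\tag{3.2}$$

For large $D$, put
$$X^\pm=Y^\pm\times\mathbb B\Big(0,\frac w{3\sqrt D}\Big)\subset\mathbb R^2\times\mathbb R^D .$$
This is a $\delta$-separated pair in the unit ball, and $w(X)\le\frac12\sqrt{\pi/2}+w/3\le w$. It is peeled by $m$ chosen halfspaces, one for each vertex of $Y^+$.

We may assume $n\le e^{k/1152}$. Write $W_j=(v_j,\xi_j)\in\mathbb R^2\times\mathbb R^D$. The squared distance from $\xi_j$ to the span of the other $\xi_i$ has law $\chi^2_{D-n+1}$. Fix $D$ so large that, for every such $n$, all these distances are at least $\sqrt D/2$ except with probability at most $e^{-k/1152}$. On this event there are vectors $e_j$ with
$$\|e_j\|=\frac w{3\sqrt D},\qquad\xi_j\cdot e_j\ge\frac w6,\qquad\xi_i\cdot e_j=0\quad(i\ne j).$$

Suppose that some list peels the pair. Let $j$ be the first neuron in the list that fires on $Y\times\{0\}$, say at $(y,0)$. No earlier neuron fires on $Y\times\{e_j\}$.

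By (3.2), one neighbour $y'$ of $y$ satisfies $v_j\cdot y'\ge v_j\cdot y-4\delta^2\|v_j\|$. If $4\delta^2\|v_j\|\le w/6$, then the piece of neuron $j$ contains both $(y,e_j)$ and $(y',e_j)$. These points have opposite labels, so we must have $\|v_j\|>\sqrt k/24$. For each neuron this has probability $e^{-k/1152}$, and a union bound completes the proof. ∎

### 3.3. Finite Sets: Proof of Theorem 1.7

**Lemma 3.3.** Let $A,B$ be nonempty finite sets at distance at least $\delta$, and let $g\sim \mathrm N(0,I_d)$. For every $\varepsilon>0$,
$$\mathbb P\big(|h_A(g)-h_B(g)|<\varepsilon\big)\le\frac{2\varepsilon\,w(A\cup B)}{\delta^2}.$$

*Proof.* Define
$$F(g)=\frac1{2\varepsilon}\int_{-\varepsilon}^{\varepsilon}\max\{h_A(g)+s,\ h_B(g)\}\,ds .$$
This function is convex and Lipschitz, and $\nabla F\in\operatorname{conv}(A\cup B)$ almost everywhere. Its distributional Laplacian $\Delta F$ is a nonnegative measure.

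Where $|h_A-h_B|<\varepsilon$, we have $F=h_B+(h_A-h_B+\varepsilon)^2/(4\varepsilon)$. Off finitely many hyperplanes, the maximizers $a\in A$ and $b\in B$ are locally constant. At such points $\Delta F=\|a-b\|^2/(2\varepsilon)\ge\delta^2/(2\varepsilon)$.

Integrating by parts against the Gaussian density $\varphi$ gives
$$\frac{\delta^2}{2\varepsilon}\,\mathbb P(|h_A-h_B|<\varepsilon)\le\int\varphi\,d(\Delta F)=\mathbb E[g\cdot\nabla F(g)]\le w(A\cup B).\qquad∎$$

**Proof of Part (i).** Reveal the neurons in order, and keep a neuron exactly when it removes a nonempty one-class piece. Put $\varepsilon=\delta^2/(4w)$. Since $X$ has two points at distance at least $\delta$, we have $w\ge\delta/\sqrt{2\pi}$, and so $\varepsilon\le1$.

Suppose the current remainder $Y$ contains both classes, and let $(g,b)$ be the next neuron. By Lemma 3.3, $|h_{Y^+}(g)-h_{Y^-}(g)|\ge\varepsilon$ with probability at least $\frac12$. For any $y\in Y$,
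$$\mathbb E|h_Y(g)|\le w+2\,\mathbb E(g\cdot y)_-\le w+1.$$
So $|h_Y(g)|\le4(w+1)$ with probability at least $\frac34$.

When both events occur, the interval $(h_Y(g)-\varepsilon,h_Y(g))$ lies in $[-\lambda,\lambda]$. The neuron is kept if $-b$ falls in this interval. Thus, given the past, it is kept with probability at least
$$p=\frac14\cdot\frac\varepsilon{2\lambda}=\frac{\delta^2}{32\lambda w}.$$

Each kept neuron removes a point, so the failure probability is at most $\mathbb P(\mathrm{Bin}(n,p)<N)$. By assumption $np\ge2N+8\log(1/\eta)$. The Chernoff bound shows that the failure probability is at most $e^{-np/8}\le\eta$. ∎

**Proof of Part (ii).**

**Step 1: The Pair.** Let $m=2\lfloor1/\delta\rfloor$ and $J=\lfloor N/m\rfloor\ge N/(2m)$. In each of $J$ mutually orthogonal planes, inscribe a regular $m$-gon in the unit circle and label its vertices alternately. This gives a $\delta$-separated pair.

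Put $\ell=\lceil\log(2N)\rceil$ and $\phi=(2\ell+1)\pi/m$. For small $c$, the assumption on $N$ gives $\phi<\pi/4$ and $\tan^2\phi\le1/(2\log N)$.

A *window* is a set of $2\ell+1$ consecutive vertices of one polygon. There are at most $N$ windows. A halfspace is *shallow* if it contains no entire window.

**Step 2: Peeling Forces $\ell$ Shallow Neurons to Meet One Window.** Given a peeling list, take a window inside its first halfspace that is not shallow. If all its halfspaces are shallow, take any window.

The window contains $2\ell$ pairs of neighbours, each with opposite labels. For each pair, the first listed halfspace that contains either point contains exactly one of them. That halfspace is therefore shallow. A halfspace splits at most two neighbouring pairs of a convex polygon, so at least $\ell$ shallow halfspaces meet the window.

**Step 3: Such Neurons Are Rare.** Fix a window, say in the first plane. Let $p$ be the probability that a random halfspace $\{g\cdot x>t\}$ is shallow and meets this window. Let $g_i$ be the component of $g$ in plane $i$, and put $\rho_i=\|g_i\|$.

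Each plane has a window all of whose vertices are within angle $\phi$ of $g_i$. So a shallow halfspace has $t\ge\rho_i\cos\phi$ for all $i$. If it also meets the fixed window, then:

- the direction of $g_1$ lies in a fixed arc of length $4\phi$;
- $\rho_1\cos\phi\le t<\rho_1$;
- $\rho_i\le\rho_1/\cos\phi$ for all $i$.

The variable $T=\rho_1^2/2$ is standard exponential. By independence,
$$p\le\frac{\phi^3}{4\lambda}\,\mathbb E\Big[\rho_1\big(1-e^{-T/\cos^2\phi}\big)^{J-1}\Big].$$

By Cauchy–Schwarz, the event $T>2\log N$ contributes at most $\sqrt2/N$ to the expectation. On its complement $T/\cos^2\phi\le T+1$, so the contribution there is at most
$$2\sqrt{\log N}\int_0^1(1-s/e)^{J-1}\,ds\le\frac{2e\sqrt{\log N}}J .$$
Hence $p\le C\delta^2\log^{7/2}N/(\lambda N)$.

The assumption on $n$ now gives $np\le\ell/e^2$. By Step 2, the layer peels the pair with probability at most
$$N\binom n\ell p^\ell\le N\Big(\frac{enp}\ell\Big)^\ell\le Ne^{-\ell}\le\frac12 .\qquad∎$$

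## 4. Conclusion

In dimension $d$, the mechanism introduced in [10] needs $(\Theta(R/\delta))^{d+1}$ neurons in the worst case, whether they are random or chosen. The factor $R/\delta$ beyond the covering number arises because every cut uses up some of the mean width of a convex remainder. Without a bound on the dimension, the cost of random peeling is nearly linear in the number of points, but exponential in $w^2R^2/\delta^4$ for general sets.

We leave open whether the random width has a sharp threshold at a constant multiple of $(R/\delta)^{d+1}$, and what replaces $9\pi/2$ when $d\ge3$. The rectifier in Proposition 1.3(ii) depends on the layer and need not be monotone. It would be interesting to know the width at which a layer separates under every monotone rectifier.
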